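# Consistent and continuous Condorcet rules for rankings with ties solve a rescaled linear ordering problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawashima and Sukegawa proved that every optimal solution to the linear ordering problem with ties (LOPT) satisfies the non-strict strong Condorcet criterion (NSCC) and a tie property. Both properties survive when the weights of each candidate pair are rescaled. We ask which other aggregation rules have them. For anonymous, consistent and continuous rules on $n\ge3$ candidates, we show that there are none: every such rule returns exactly the optimal solutions to a rescaled LOPT. We do not assume that the rule treats candidates symmetrically, depends only on pairwise totals, or optimizes anything. The result holds for every finite ballot set satisfying a richness condition. When the ballots are rankings with ties, the rules form a family with $n(n-1)-1$ parameters. When the inputs are LOPT instances with nonnegative integer weights, there are $\binom n2-1$ parameters. In both cases, a rule is determined by the inputs on which it selects the ranking that ties all candidates.

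## 1. Introduction

A rank-aggregation rule is consistent if two electorates that agree on some rankings select exactly those rankings when they vote together. Young and Levenglick [15] showed that, for strict rankings, consistency, neutrality and a Condorcet condition single out the Kemeny rule [6]. In this paper we allow ties, drop neutrality, and determine all consistent and continuous rules with Condorcet-type properties.

### 1.1. Background

Truchon [12] and Ando et al. [1] found successively stronger Condorcet criteria satisfied by Kemeny rankings. Yoo and Escobedo [13] gave a criterion for rankings with ties. Kawashima and Sukegawa [5] then introduced the LOPT, in which each candidate pair has three weights, one for each possible relation. They proved that its optimal solutions satisfy the NSCC, which forces certain strict comparisons, and a tie property, which forces certain ties.

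Both properties depend only on which weights are largest within each pair. Multiplying the three weights of a pair by a positive number preserves this information, but it can change the optimal solutions. Hence a whole family of consistent rules has both properties.

Is rescaling the only freedom? The two properties never compare the weights of different pairs, and they impose nothing when the pairwise comparisons form a single cycle. For strict rankings of three candidates, other rules do exist (Example 2).

### 1.2. Our contributions

Assume that there are at least three candidates, that voters are anonymous, and that the ballot set is rich in the sense of Section 2.2.

1. A consistent and continuous rule satisfies the NSCC and the tie property if and only if it solves a rescaled LOPT with admissible multipliers. It suffices to require the two properties when the best relations of all pairs are unique and already form a ranking.
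2. The multipliers are unique up to a common factor. They can be recovered from the profiles at which the rule selects the complete tie.

When ballots are rankings with ties, the two orientations of a pair may have different multipliers. For arbitrary LOPT instances, they may not.

### 1.3. Organization

Section 2 defines ballots, rules and axioms. Section 3 states the results and gives examples. Section 4 represents a rule by convex cones, and Section 5 contains the proofs. Sections 6 and 7 discuss earlier work and open questions. One step for three candidates is deferred to the appendix.

## 2. Preliminaries

### 2.1. The linear ordering problem with ties

Let $V$ be a set of $n\ge3$ candidates. A *ranking* may have ties, and we write it as a list of classes, such as $A|B|C$, from best to worst. Let
$$S(\pi)=\{(u,v):u\succ_\pi v\},\qquad \Delta(\pi,\rho)=S(\pi)\,\triangle\, S(\rho).$$
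The *complete tie* $\tau$ has $S(\tau)=\emptyset$. We say that $\pi$ *refines* $\rho$ if $S(\rho)\subseteq S(\pi)$. It is a *split* of $\rho$ if merging two consecutive classes of $\pi$ gives $\rho$.

An LOPT instance assigns weights $w^\succ_{uv},w^\succ_{vu},w^\sim_{uv}$ to each pair and asks for a ranking of maximum total weight. In terms of the *net weights*
$$s_{uv}=w^\succ_{uv}-w^\sim_{uv},$$
the objective is a constant plus $\sum_{(u,v)\in S(\pi)}s_{uv}$.

The *extended majority graph* has no arc between $u$ and $v$ if their three weights are equal. It has only the arc $(u,v)$ if $w^\succ_{uv}$ is the unique maximum, and symmetrically for $(v,u)$. Otherwise it has both arcs. A strongly connected component is *tie-dominant* if $w^\sim_{uv}$ is a maximum for every pair inside it.

**Proposition 1** ([5, Theorems 1 and 2]). Every optimal solution $\pi$ has the following properties.

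- *NSCC.* If an arc $(u,v)$ joins distinct components, then $u\succ_\pi v$.
- *Tie property.* If $u,v$ lie in the same tie-dominant component and $w^\sim_{uv}$ is the unique maximum for this pair, then $u\sim_\pi v$.

### 2.2. Ballots and rules

Let $\mathcal B$ be a finite set of *ballots*, each carrying integer LOPT weights. A *profile* is a nonzero vector $p\in\mathbb Z_{\ge0}^{\mathcal B}$ that counts the voters using each ballot. Thus anonymity is part of the model. Adding the weights of the ballots gives an LOPT instance, and each $s_{uv}$ is a linear form on $\mathbb R^{\mathcal B}$.

We call $\mathcal B$ *rich* if, for all distinct $u,v$, there are two profiles whose net weights vanish on all other pairs, one with $s_{uv}=-s_{vu}>0$ and one with $s_{uv}=s_{vu}<0$. A pair is *tie-averse* if some ballot has $s_{uv}+s_{vu}>0$. There are two main examples.

- **Kemeny ballots.** The ballots are all rankings. As in [5], a ballot contributes $(w^\succ_{uv},w^\succ_{vu},w^\sim_{uv})=(1,-1,0)$ if it has $u\succ v$, and $(0,0,1)$ if it ties them. Richness follows from McGarvey's construction [8]: take $u|v|x_3|\cdots|x_n$ and $x_n|\cdots|x_3|u|v$, and then the same two ballots with $u,v$ tied. No pair is tie-averse.
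- **Unit ballots.** Each ballot has one weight equal to $1$ and all others equal to $0$. The profiles are the nonzero LOPT instances with nonnegative integer weights. This set is rich, and every pair is tie-averse.

Adding further ballots, such as incomplete rankings, preserves richness.

A *point* is a vector in $\mathbb R_{\ge0}^{\mathcal B}$. It is *positive* if all its coordinates are positive.

**Observation 1.** Let $\mathcal B$ be rich. Every array of net weights with $s_{uv}+s_{vu}\le0$ for all pairs is attained at a point, which can be chosen rational if the array is rational. If all these inequalities are strict, the array is attained at a positive point. In particular, the forms $s_{uv}$ are linearly independent.

The first assertion follows by combining the profiles in the definition of richness. For the second, first subtract the net weights of a small positive point.

A *rule* $F$ assigns a nonempty set of rankings to each profile. We consider three axioms.

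- *Consistency.* If $F(p)\cap F(q)\ne\emptyset$, then $F(p+q)=F(p)\cap F(q)$.
- *Continuity.* For all $p,q$, we have $F(kp+q)\subseteq F(p)$ for all sufficiently large integers $k$.
- *Majority condition (MC).* If every pair has a unique relation of maximum weight, and these relations form a ranking $\pi$, then $F(p)=\{\pi\}$.

A rule satisfies the NSCC or the tie property if every ranking that it selects does.

## 3. Main results

Given real multipliers $\lambda_{uv}>0$, one for each ordered pair, define the *score*
$$K_\pi(p)=\sum_{(u,v)\in S(\pi)}\lambda_{uv}s_{uv}(p).$$
Let $F_\lambda(p)$ be the set of rankings of maximum score. We call $\lambda$ *admissible* if $\lambda_{uv}=\lambda_{vu}$ for every tie-averse pair. Every $F_\lambda$ is consistent and continuous, since scores are linear.

**Theorem 1 (Classification).** Let $n\ge3$ and let $\mathcal B$ be rich. For a consistent and continuous rule $F$, the following are equivalent.

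1. $F$ satisfies the MC.
2. $F$ satisfies the NSCC and the tie property.
3. $F=F_\lambda$ for some admissible $\lambda$.

**Theorem 2 (The complete tie determines the rule).** Let $n\ge3$ and let $\mathcal B$ be rich. If $F_\lambda$ and $F_{\lambda'}$ select $\tau$ at the same profiles, then $\lambda$ and $\lambda'$ are proportional. In particular, $F_\lambda=F_{\lambda'}$.

**Corollary 1.** Let $n\ge3$, and consider the consistent and continuous rules satisfying the NSCC and the tie property.

1. For Kemeny ballots, they correspond bijectively to the positive vectors indexed by ordered pairs, up to a common factor.
2. For unit ballots, they correspond bijectively to the positive vectors indexed by unordered pairs, up to a common factor. The rule multiplies the three weights of each pair by its multiplier and returns all optimal solutions.

*Proof.* Every $\lambda$ is admissible in the first case, and exactly the symmetric ones are in the second. Apply Theorems 1 and 2. ∎

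**Example 1.** Consider the Kemeny ballots $a|b|c$, $b|c|a$ and $c|a|b$. The net weights are $1$ on $(a,b),(b,c),(c,a)$ and $-1$ on the reverse pairs. The Kemeny rule returns the three ballots. Now give the former pairs multiplier $1$ and the latter pairs multiplier $3$. Every ranking other than $\tau$ then has score $-1$, $-2$ or $-5$. Thus a consistent and continuous rule with both properties can return only the complete tie, although no voter reports a tie.

**Example 2.** The analogue of Theorem 1 fails for strict rankings of three candidates. Take two weighted Kemeny rules $G^+$ and $G^-$ with symmetric, nonproportional multipliers. They agree unless the strict majority graph is a cycle. Let $F$ follow $G^+$ for one orientation of the cycle and $G^-$ for the other.

Let $\pi$ violate only one arc of the first orientation. Neither rule selects $\pi$ under the second orientation. Hence, if $\pi\in F(p)\cap F(q)$, then $F$ agrees with $G^+$ at $p$, at $q$ and at $p+q$. The other three rankings are symmetric, so $F$ is consistent. It is also continuous and satisfies the strong Condorcet criterion of [1]. It is not a weighted Kemeny rule, because either orientation determines the multipliers up to a factor.

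**Example 3.** Continuity cannot be omitted. For Kemeny ballots, first require a fixed pair $\{a,b\}$ to receive a relation of maximum weight, and then maximize the LOPT objective. This rule is consistent. At each profile it agrees with some $F_\lambda$, so it has both properties. However, it ranks $a$ above $b$ whenever $s_{ab}>0$, even when arbitrarily large margins support $b\succ c\succ a$. No fixed $F_\lambda$ does so.

## 4. Geometric formulation

In this section, $\mathcal B$ is rich and $F$ is consistent, continuous and satisfies the MC. Consistency gives $F(kp)=F(p)$, so $F$ extends to nonzero rational points.

### 4.1. Cells and separators

The *cell* $\Gamma_\pi$ is the closure of the set of rational points at which $\pi$ is selected. Let $O_\pi$ be the set of points with $s_{uv}\ge0$ on $S(\pi)$ and $s_{uv}\le0$ elsewhere. Let $O_\pi^\circ$ consist of the positive points at which all these inequalities are strict. It is nonempty and open, and its closure is $O_\pi$.

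A *separator* for $(\pi,\rho)$ is a nonzero linear form that is nonnegative on $\Gamma_\pi$ and nonpositive on $\Gamma_\rho$.

**Lemma 1.** The cells are closed convex cones that cover all points, and $O_\pi\subseteq\Gamma_\pi$. Any two distinct rankings have a separator. For a nonzero rational point $p$, we have $\pi\in F(p)$ if and only if $p\in\Gamma_\pi$.

*Proof.* Convexity follows from consistency, and the cells cover all points because rational points are dense. The MC gives $F=\{\pi\}$ at rational points of $O_\pi^\circ$, so $O_\pi\subseteq\Gamma_\pi$.

Fix a rational $q\in O_\pi^\circ$, and let $p$ be a rational interior point of $\Gamma_\pi$. For small rational $\varepsilon>0$, the point $p-\varepsilon q$ is also interior. It is therefore a rational convex combination of points at which $\pi$ is selected. Consistency gives $\pi\in F(p-\varepsilon q)$ and then $F(p)=\{\pi\}$. Hence distinct cells have disjoint interiors, and separators exist.

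Finally, if $p\in\Gamma_\pi$ is nonzero and rational, then $kp+q$ is interior for every $k$. Continuity gives $\pi\in F(p)$. ∎

**Lemma 2.** Let $h$ be a separator for $(\pi,\rho)$.

(a) We have $h(p)=0$ at every point $p$ whose net weights vanish on $\Delta(\pi,\rho)$.

(b) If $\pi$ refines $\rho$, then $h$ is a nonnegative combination of the forms $s_{uv}$ with $(u,v)\in\Delta(\pi,\rho)$.

*Proof.* Let $y$ have net weights $1$ on $S(\pi)\cap S(\rho)$, $0$ on $\Delta(\pi,\rho)$, and $-1$ elsewhere. For large $N$, both $y$ and $p+Ny$ lie in $O_\pi\cap O_\rho$, where $h$ vanishes. This proves (a).

In case (b), the subspace on which the net weights in $\Delta(\pi,\rho)$ vanish contains a positive point, by Observation 1. By (a), $h$ vanishes on the whole subspace, so it is a combination of these forms. To see that the coefficient of $s_{uv}$ is nonnegative, evaluate $h$ at a point of $O_\pi$ whose only nonzero net weights are $s_{uv}=1$ and $s_{vu}=-1$. ∎

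### 4.2. Points that lie in few cells

We repeatedly use one consequence of closedness. If a point $y$ is outside a cell, then so is $p+Ny$ for every fixed $p$ and all large $N$.

**Lemma 3.** Suppose that a positive point $p$ lies in no cell other than $\Gamma_\pi,\Gamma_\sigma,\Gamma_\rho$. Let $f$ and $g$ be linearly independent separators for $(\pi,\sigma)$ and $(\sigma,\rho)$, with $f(p)=g(p)=0$. Then every separator for $(\pi,\rho)$ is a nonnegative combination of $f$ and $g$.

*Proof.* Near $p$, points with $f,g>0$ must lie in $\Gamma_\pi$, and points with $f,g<0$ must lie in $\Gamma_\rho$. Thus a separator $h$ has $h(p)=0$, and $h(d)\ge0$ for every direction $d$ with $f(d),g(d)\ge0$. Apply Farkas' lemma. ∎

For each ordered pair, fix a rational point $e_{uv}$ whose only nonzero net weight is $s_{uv}=-1$.

**Lemma 4.** Let $p$ be a combination, with positive rational coefficients, of the points $e_{uv}$ for $(u,v)$ in a nonempty set $E$. If $p\in\Gamma_\sigma$, then $S(\sigma)\cap E=\emptyset$.

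*Proof.* Every $e_{uv}$ lies in $O_\tau$. Consistency therefore gives $F(p)=\bigcap_{(u,v)\in E}F(e_{uv})$, and it suffices to treat $p=e_{uv}$.

Let $R$ be the set of rankings with $u\succ v$. Let $g$ be a rational point whose only nonzero net weights are $s_{uv}=1$ and $s_{vu}=-1$. Both $g$ and $g+e_{uv}$ lie in $O_\xi$ for every $\xi\in R$. If $F(e_{uv})$ meets $R$, then
$$R\subseteq F(g+e_{uv})=F(g)\cap F(e_{uv}).$$
Take a strict ranking $\xi$ with $u$ directly above $v$. By Lemma 2(b), $s_{uv}$ separates $\xi$ from the ranking that merges $u$ and $v$. Hence $\xi\notin F(e_{uv})$, a contradiction. ∎

Put $y_\pi=\sum_{(u,v)\notin S(\pi)}e_{uv}$. By Lemma 4, $y_\pi\in\Gamma_\sigma$ only if $\pi$ refines $\sigma$.

## 5. Proofs of the main results

### 5.1. Proof of Theorem 1

Let $\lambda$ be admissible, and replace the weights of each pair by $(\lambda_{uv}s_{uv},\lambda_{vu}s_{vu},0)$. This preserves the set of relations of maximum weight. This is clear if $\lambda_{uv}=\lambda_{vu}$. Otherwise $s_{uv}+s_{vu}\le0$, and the signs of the net weights determine that set. Thus Proposition 1 shows that statement 3 implies statement 2.

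Under the hypothesis of the MC, the components of the extended majority graph are the classes of $\pi$, and all are tie-dominant. Hence statement 2 implies statement 1.

Now assume statement 1. Given $\lambda$, call $\{\pi,\rho\}$ *exact* if $K_\pi-K_\rho$ is a separator for $(\pi,\rho)$. For an exact pair, a point does not lie in the cell of the ranking with the lower score. It suffices to prove two claims.

**Claim 1.** There is a positive $\lambda$ such that $\{\pi,\rho\}$ is exact whenever $\pi\neq\rho=\tau$ or $\pi$ is a split of $\rho$.

**Claim 2.** For this $\lambda$, every pair of distinct rankings is exact.

Indeed, Claim 2 gives $F(p)\subseteq F_\lambda(p)$. Conversely, let $\pi\in F_\lambda(p)$, and take a profile $q\in O_\pi^\circ$. Then $F_\lambda(kp+q)=\{\pi\}$ for all $k$. Hence $F(kp+q)=\{\pi\}$, and continuity gives $\pi\in F(p)$.

To see that $\lambda$ is admissible, suppose that $\{u,v\}$ is tie-averse and $\lambda_{uv}>\lambda_{vu}$. Start with a ballot having $s_{uv}+s_{vu}>0$. By richness, we can change all differences $s_{xy}-s_{yx}$ freely without changing the sums. Make $s_{vu}$ slightly larger than $s_{uv}>0$, and make the other differences large, so that the MC selects a strict ranking beginning with $v|u$. Exchanging $u$ and $v$ increases its score, which contradicts $F=F_\lambda$.

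### 5.2. Proof of Claim 1

For every $\pi\ne\tau$, fix a separator $c^\pi$ for $(\pi,\tau)$. By Lemma 2(b), we may regard it as a nonnegative vector indexed by $S(\pi)$.

**Lemma 5.** Let $\pi\ne\tau$.

(a) All entries of $c^\pi$ are positive.

(b) If $\pi$ refines $\rho\ne\tau$, then the restriction of $c^\pi$ to $S(\rho)$ is proportional to $c^\rho$.

(c) If $\pi$ is a split of $\rho$, then the restriction of $c^\pi$ to $S(\pi)\setminus S(\rho)$ is a separator for $(\pi,\rho)$.

*Proof.* Write $\pi=B_1|\cdots|B_k$, and use induction on $k$.

For $k=2$, only (a) needs proof. Suppose that the entry at $(u,v)$ is zero. For small rational $\varepsilon>0$, points near $p=y_\pi+\varepsilon e_{uv}$ lie only in $\Gamma_\pi$ or $\Gamma_\tau$. We have $c^\pi(p)=0$. Adding a small multiple of a point of $O_\pi^\circ$ makes $c^\pi$ positive, so it gives a point of $\Gamma_\pi$. By closedness, $p\in\Gamma_\pi$, contradicting Lemma 4.

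Let $k\ge3$, and choose $b_j\in B_j$. For $J\subseteq\{1,\dots,k-1\}$, let $\pi_J$ retain the boundary between $B_j$ and $B_{j+1}$ exactly when $j\in J$. For nonempty proper $J$, scale $c^{\pi_J}$ to have entry $1$ at $(b_1,b_k)$. By induction, its entry at $(b_j,b_{j+1})$, for $j\in J$, is a number $\gamma_j>0$ independent of $J$.

Fix $i$, and let $\rho_i$ be obtained from $\pi$ by merging $B_i$ and $B_{i+1}$. Choose a positive point with
$$s_{b_jb_{j+1}}=1/\gamma_j\quad(j\ne i),\qquad s_{b_1b_k}=-(k-2),$$
with zero net weights on the rest of $S(\pi)$, and with sufficiently negative ones elsewhere. Add a large multiple of $y_\pi$. The resulting point $p$ lies only in cells of rankings $\pi_J$. For nonempty proper $J$,
$$c^{\pi_J}(p)=|J\setminus\{i\}|-(k-2).$$
This is zero for $\pi_J=\rho_i$ and negative otherwise. Thus only the cells of $\pi,\rho_i,\tau$ can contain $p$.

A separator $h_i$ for $(\pi,\rho_i)$ is supported on $B_i\times B_{i+1}$, so $h_i(p)=0$. Lemma 3 gives
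$$c^\pi=\alpha_i h_i+\beta_i c^{\rho_i},\qquad \alpha_i,\beta_i\ge0.$$
Here $\beta_i$ is the entry of $c^\pi$ at $(b_1,b_k)$, so it does not depend on $i$. If it were zero, then $c^\pi$ would be supported on $B_i\times B_{i+1}$ for every $i$, and hence would vanish. Thus $\beta_i>0$.

The sets $S(\rho_i)$ cover $S(\pi)$, which proves (a). Statement (b) follows by induction. Finally, (a) gives $\alpha_i>0$, which proves (c). ∎

It remains to find a positive $\lambda$ such that each $c^\pi$ is proportional to $K_\pi$. Claim 1 then follows from Lemma 5(c). We assume $n\ge4$ here and treat $n=3$ in the appendix.

If two strict rankings differ by an adjacent transposition, then Lemma 5(b) shows that their vectors are proportional on their common pairs. Hence a scaling of $c^\pi$ can be transported along a walk of adjacent transpositions, keeping the common entries equal at each step.

The result does not depend on the walk. By the Coxeter presentation of the symmetric group [3], it suffices to check two types of closed walk: squares formed by two disjoint transpositions, and hexagons that permute three consecutive candidates. Since $n\ge4$, some ordered pair stays in $S(\pi)$ throughout each such walk. Its entry is preserved, so the scaling returns to its initial value.

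We can therefore scale all these vectors so that adjacent strict rankings have equal common entries. The strict rankings with $u\succ v$ are connected by adjacent transpositions that preserve $u\succ v$. Their entries at $(u,v)$ thus have a common value $\lambda_{uv}$. Every ranking is refined by a strict one, so Lemma 5(b) completes the proof. ∎

### 5.3. Proof of Claim 2

Define the *interval*
$$[\pi,\rho]=\{\sigma:S(\pi)\cap S(\rho)\subseteq S(\sigma)\subseteq S(\pi)\cup S(\rho)\}.$$
We first prove three lemmas. The first allows us to disregard all cells outside an interval.

**Lemma 6.** There is a point $y$ whose net weights vanish on $\Delta(\pi,\rho)$ and which lies only in cells of members of $[\pi,\rho]$. All members of the interval have the same score at $y$.

*Proof.* Give $y$ net weights $1$ on $S(\pi)\cap S(\rho)$, $0$ on $\Delta(\pi,\rho)$, and $-M$ elsewhere, with $M$ large. The last assertion is then clear.

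Let $\xi\notin[\pi,\rho]$. If $S(\xi)\not\subseteq S(\pi)\cup S(\rho)$, then $\xi$ scores less than $\tau$. Otherwise, $\xi$ ties some $(u,v)\in S(\pi)\cap S(\rho)$. Split their class by placing its candidates $x$ with $x\succsim_\pi u$ above the others. The new strict pairs lie in $S(\pi)$ and include $(u,v)$, so the score increases. In both cases, Claim 1 gives $y\notin\Gamma_\xi$. ∎

**Lemma 7.** Let $\sigma\notin[\pi,\rho]$, and let $\{\pi,\sigma\}$ and $\{\sigma,\rho\}$ be exact. Suppose that these three distinct rankings have equal scores at a positive point that lies in no other cell. Then $\{\pi,\rho\}$ is exact.

*Proof.* Three distinct $0/1$ vectors are not collinear, so Lemma 3 applies. A separator for $(\pi,\rho)$ has the form
$$\alpha(K_\pi-K_\sigma)+\beta(K_\sigma-K_\rho).$$
There is an ordered pair $(u,v)\notin\Delta(\pi,\rho)$ on which $S(\sigma)$ differs from both $S(\pi)$ and $S(\rho)$. Evaluating at $e_{uv}$ and using Lemma 2(a) gives $\alpha=\beta$. ∎

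**Lemma 8.** Let $Y$ be an interval containing distinct rankings $\pi,\rho$, and put $Y'=Y\setminus\{\pi,\rho\}$. Suppose that $\{\pi,\sigma\}$ and $\{\rho,\sigma\}$ are exact for all $\sigma\in Y'$, but $\{\pi,\rho\}$ is not. Let $h$ be a separator for $(\pi,\rho)$.

(a) The set $Z$ of positive points with $K_\pi=K_\rho>K_\sigma$ for all $\sigma\in Y'$ is nonempty.

(b) If a point $q$ has $h(q)=0$ and $K_\pi(q)=K_\rho(q)$, then $K_\sigma(q)\le K_\pi(q)$ for all $\sigma\in Y$.

*Proof.* After exchanging $\pi$ and $\rho$ if necessary, some interior point of $\Gamma_\pi$ has $K_\rho>K_\pi$. At this point, $K_\pi\ge K_\sigma$ for all $\sigma\in Y'$. Adding a suitable positive multiple of a point of $O_\pi^\circ$ gives a point of $Z$. This proves (a).

The set $Z$ is open in the hyperplane $K_\pi=K_\rho$. If $h$ vanished on $Z$, it would be a multiple of $K_\pi-K_\rho$. The multiple would be positive, since both forms are positive on $O_\pi^\circ$, and the pair would be exact. Thus some $z\in Z$ has $h(z)\ne0$.

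Suppose that (b) fails for $q$. The ray $z+\mu q$, $\mu\ge0$, then leaves $Z$ at a first point $p$. This point is positive, and $h(p)=h(z)\ne0$. At $p$, both $\pi$ and $\rho$ have maximum score in $Y$, as does a nonempty set $T\subseteq Y'$.

Choose a direction $d\in\mathbb R^{\mathcal B}$ with $K_\pi(d)-K_\rho(d)=2$. Adding real multiples of $z$ to $d$ preserves this equation and moves
$$\max_{\sigma\in T}\bigl(K_\sigma(d)-K_\rho(d)\bigr)$$
continuously through all real values. We may therefore assume that this maximum is $1$.

For small $\varepsilon>0$, at $p+\varepsilon d$ the ranking $\pi$ scores more than every member of $Y'$, and some member of $Y'$ scores more than $\rho$. Add a large multiple of the point $y$ given by Lemma 6 for $Y$. All cells except $\Gamma_\pi$ are now excluded. Since $h(y)=0$ by Lemma 2(a), we obtain $h(p+\varepsilon d)\ge0$, and hence $h(p)\ge0$. Exchanging $\pi$ and $\rho$ gives $h(p)\le0$, a contradiction. ∎

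We now prove the claim in four steps. For the first two, let $A\subset V$ be nonempty, and let $\nu$ be a ranking of $V\setminus A$ with consecutive classes $B\succ C$. Inserting $A$ gives five rankings $\theta_0,\dots,\theta_4$, whose relevant parts are
$$A|B|C,\qquad (A\cup B)|C,\qquad B|A|C,\qquad B|(A\cup C),\qquad B|C|A.$$
Consecutive members form exact pairs by Claim 1.

**Step 1. If $\pi\in\{\theta_0,\theta_1\}$ and $\rho\in\{\theta_3,\theta_4\}$, then $\{\pi,\rho\}$ is exact.**

For a ranking $\sigma$, let $x_{uv}=\mathbf 1[u\succ_\sigma v]$, and let $x_{XY}$ be the average of $x_{uv}$ over $X\times Y$. Let $P$ and $Q$ be the top and bottom classes of $\nu$. Define
$$
\begin{aligned}
\Lambda&=\sum_{(u,v)\notin S(\pi)\cup S(\rho)}x_{uv},\\
\Psi&=x_{BC}-x_{BA}-x_{AC},\\
\Phi&=\sum_{(u,v)\in S(\pi)\cap S(\rho)}(x_{uv}-x_{PQ}),\\
\Theta&=\mathbf 1[\pi=\theta_0]\,(x_{AB}-x_{AC})+\mathbf 1[\rho=\theta_4]\,(x_{CA}-x_{BA}).
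\end{aligned}
$$
All four functions vanish at $\pi,\rho,\tau$.

Suppose that $\Lambda=0$ at $\sigma$. Then $\sigma$ keeps $A$ tied, its restriction to $V\setminus A$ is refined by $\nu$, and $\Psi\le0$. Suppose also that $\Psi=0$.

- If $x_{PQ}=0$, then $V\setminus A$ is tied, and $\Psi=0$ forces $\sigma=\tau$.
- If $x_{PQ}=1$, then $\Phi\le0$, with equality only for $\sigma\in[\pi,\rho]$. This interval consists of the $\theta_i$ from $\pi$ to $\rho$. The equation $\Psi=0$ excludes $\theta_2$, and $\Theta=-1$ at any remaining member other than $\pi,\rho$.

Consequently, for small $\varepsilon>0$ and then large $M$, the function
$$-M\Lambda+\Psi+\varepsilon\Phi+\varepsilon^2\Theta$$
is zero at $\pi,\rho,\tau$ and negative at every other ranking.

Choose $s_{uv}$ so that $\lambda_{uv}s_{uv}$ is the coefficient of $x_{uv}$ in this function. We check that $s_{uv}+s_{vu}<0$. If one orientation is outside $S(\pi)\cup S(\rho)$, this follows from the choice of $M$. Otherwise the pair joins $A$ to $B$ or to $C$. One orientation then has a negative coefficient from $\Psi$, while the other has a coefficient of order $\varepsilon^2$.

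By Observation 1, a positive point has these net weights. By Claim 1, it lies only in cells of $\pi,\rho,\tau$. Since $\tau\notin[\pi,\rho]$, Lemma 7 applies.

**Step 2. The pairs $\{\theta_0,\theta_2\}$ and $\{\theta_2,\theta_4\}$ are exact.**

Suppose that $\{\theta_0,\theta_2\}$ is not exact. By Claim 1 and Step 1, Lemma 8 applies with $Y=\{\theta_0,\theta_1,\theta_2,\theta_3\}$. Take $q=e_{uv}$ with $u\in A$ and $v\in C$. Then $h(q)=0$ by Lemma 2(a), but
$$K_{\theta_0}(q)=K_{\theta_2}(q)<0=K_{\theta_3}(q).$$
This contradicts Lemma 8(b). For the other pair, use $Y=\{\theta_1,\dots,\theta_4\}$, $u\in B$ and $v\in A$.

Call a pair of two-class rankings $\{A|B,\ B|A\}$ a *reversal pair*.

**Step 3. If a pair is not exact, then its interval contains a reversal pair that is not exact.**

Within the given interval, choose a pair $\{\pi,\rho\}$ that is not exact and has $|\Delta(\pi,\rho)|$ minimum. Lemma 8 applies with $Y=[\pi,\rho]$.

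A *block* is a maximal set of candidates tied in both rankings. Let $G$ be the graph on the blocks in which two blocks are adjacent if $\pi$ and $\rho$ relate them differently.

*Case 1: $G$ has at least three edges.* For each edge $j$, choose candidates $u_j,v_j$ in its two blocks. Let $g_j^+$ and $g_j^-$ be points whose only nonzero net weights are $s_{u_jv_j}=-s_{v_ju_j}=\pm1$. For a real vector $\mu$, put
$$q(\mu)=\sum_j\bigl(\max\{\mu_j,0\}\,g_j^++\max\{-\mu_j,0\}\,g_j^-\bigr).$$
Lemma 2(a) gives $h(g_j^-)=-h(g_j^+)$. Hence $h(q(\mu))$ and all scores at $q(\mu)$ are linear in $\mu$. Some $\mu\ne0$ therefore satisfies $h=0$ and $K_\pi=K_\rho$ at $q(\mu)$. Applying Lemma 8(b) to $q(\mu)$ and $q(-\mu)$ shows that all members of $Y$ have the same score at $q(\mu)$.

Let $\pi'$ be $\pi$ with its ties broken according to $\rho$, and define $\rho'$ symmetrically. Both lie in $Y$, and their classes are the blocks. We can pass from $\pi'$ to $\rho'$ within $Y$ by adjacent transpositions of blocks. These transpose exactly the edges that $\pi$ and $\rho$ order in opposite directions. Transposing edge $j$ changes the score by $\pm(\lambda_{u_jv_j}+\lambda_{v_ju_j})\mu_j$. Hence $\mu_j=0$ on these edges.

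Next, let edge $j$ join two blocks tied in $\pi$. Merging these blocks and all blocks between them in $\pi'$ gives a member of $Y$. The score changes by a combination, with nonzero coefficients, of the entries of $\mu$ on the merged pairs. Induction on the number of intervening blocks gives $\mu_j=0$. Edges tied in $\rho$ are symmetric. Thus $\mu=0$, a contradiction.

*Case 2: $G$ has at most two edges.* A block outside a connected component of $G$ is above the whole component in both rankings, or below it in both. Indeed, it has a fixed strict relation to each block of the component, and it cannot lie between two blocks whose mutual relation changes. There are three possibilities.

- If $G$ has two disjoint edges, we can change their relations one at a time. This gives $\sigma,\sigma'\in Y'$ with $K_\pi+K_\rho=K_\sigma+K_{\sigma'}$. Adding the inequalities for the smaller pairs shows that $\{\pi,\rho\}$ is exact.
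- If $G$ has two edges with a common block $A$, then $\{\pi,\rho\}$ is exact by Step 1.
- If $G$ has one edge, then one ranking is a split of the other, or two consecutive classes are exchanged. Claim 1 covers splits. Step 2 covers exchanges when there is a third class.

Only a reversal pair remains, as required.

**Step 4. Every reversal pair is exact.**

Suppose that $\pi=A|B$ and $\rho=B|A$ do not form an exact pair. Since $n\ge3$, we may assume that $A$ is a disjoint union of nonempty sets $A_1,A_2$. Write
$$K(X,X')=\sum_{u\in X,\,v\in X'}\lambda_{uv}s_{uv}.$$
Lemma 8(a), applied to $\{\pi,\tau,\rho\}$, gives a positive point with $K(A,B)=K(B,A)=\kappa>0$. After a small perturbation within the hyperplane $K_\pi=K_\rho$, the four numbers $K(A_i,B)$ and $K(B,A_i)$ are nonzero and distinct. Label the parts so that $K(A_1,B)>K(B,A_1)$. Then
$$K(A_1,B)+K(B,A_2)>\kappa. \tag{1}$$

Consider the rankings
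$$A_1|(A_2\cup B),\qquad (A_1\cup B)|A_2,\qquad A_1|B|A_2. \tag{2}$$
Each forms an exact pair with $\pi$. Indeed, $A_1$ is in the top class of both rankings, so their interval contains no reversal pair, and Step 3 applies. Each also forms an exact pair with $\rho$, because $A_2$ is in the bottom class of both.

The three scores in (2) are distinct, and each contains the term $K(A_1,A_2)$. By richness, we can adjust this term freely without changing any net weight between $A$ and $B$. Adjust it so that the best ranking $\sigma$ in (2) has score $\kappa$. By (1), we then have $K(A_1,A_2)<0$.

The interval $[\pi,\ B|A_1|A_2]$ consists of $\pi,\rho,\tau$, the rankings in (2), and the splits $A_1|A_2|B$ and $B|A_1|A_2$. These two splits score less than $\pi$ and $\rho$, respectively. The ranking $\tau$ and the two other rankings in (2) score less than $\pi$. Add a large multiple of the point from Lemma 6 for this interval. Only the cells of $\pi,\sigma,\rho$ can contain the result, so Lemma 7 gives a contradiction.

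Steps 3 and 4 prove Claim 2, and hence Theorem 1. ∎

### 5.4. Proof of Theorem 2

Fix a two-class ranking $\rho$ and arbitrary rational net weights on $S(\rho)$. Make all other net weights sufficiently negative. After scaling, a profile has these net weights, and every ranking other than $\rho,\tau$ has negative score under both $\lambda$ and $\lambda'$.

At this profile, $\tau$ is selected exactly when the score of $\rho$ is nonpositive. The two resulting half-spaces have the same rational points, so $\lambda$ and $\lambda'$ are proportional on $S(\rho)$.

Apply this to the rankings $\rho$ with a singleton top or bottom class. It follows that $\lambda_{uv}/\lambda'_{uv}$ does not change when either $u$ or $v$ is replaced by a third candidate. Since $n\ge3$, this ratio is constant. ∎

## 6. Related work

The closest classical result is that of Young and Levenglick [15]. It concerns strict rankings and assumes neutrality, but it does not need continuity. Lederer [7] places the Kemeny rule in a larger axiomatized class of neutral rules for strict rankings. Theorem 1 allows ties and assumes no symmetry among candidates.

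Nehring and Pivato [9] characterize median rules in judgment aggregation, including weighted ones, by consistency, continuity and a supermajority efficiency axiom. That axiom compares the sizes of majorities on different issues, with the issue weights given in advance. The MC makes no comparison between different pairs, and our multipliers are part of the conclusion.

The use of convex cones and separating hyperplanes goes back to Smith [11] and Young [14]. Pivato [10] represents general consistent rules by pairwise balances, which correspond to our separators. The main task is to show that all separators are differences of one family of scores. Gilboa and Schmeidler [4] do this without symmetry, but they assume a complete ordering of the outcomes at every profile and a diversity axiom. Lemma 3 is a local form of the linear dependence used in such arguments, and in the lifting of cell complexes to polytopes [2]. Here the required points where three cells meet are constructed from the complete tie and from splits.

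## 7. Concluding remarks

For at least three candidates and a rich ballot set, the NSCC and the tie property determine an anonymous, consistent and continuous rule up to its multipliers. Within this class, both properties already follow from the MC.

We have not classified the discontinuous rules. Example 3 shows that these include rules giving one pair absolute priority. It also remains open what happens for ballot sets that are not rich, such as strict ballots when the output may contain ties.

## Appendix A. Proof of Claim 1 for three candidates

Let $V=\{1,2,3\}$, with indices taken modulo $3$, and let $\pi_i=i\,|\,i+1\,|\,i+2$. By Lemma 5(a), we can write
$$c^{\pi_i}=\alpha_i s_{i,i+1}+\beta_i s_{i+1,i+2}+s_{i,i+2},\qquad \alpha_i,\beta_i>0.$$
Every two-class ranking is refined by some $\pi_i$. By Lemma 5(b), the six numbers $\alpha_i,\beta_i$ therefore determine all the vectors $c^\pi$ up to scale. The required $\lambda$ exists exactly when
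$$\alpha_1\alpha_2\alpha_3=\beta_1\beta_2\beta_3. \tag{3}$$
Reversing the cyclic order of the candidates replaces the six numbers by their reciprocals and preserves (3). We may thus assume that $\prod_i\alpha_i\beta_i\ge1$.

By the Perron–Frobenius theorem, there are $m_1,m_2,m_3,r>0$ such that
$$\alpha_i m_i+\beta_i m_{i+1}=r\,m_{i+2}\qquad(i=1,2,3).$$
Multiplying these equations and using the arithmetic–geometric mean inequality gives $r\ge2$.

Consider positive points with $s_{i,i+1}=m_i$ and $s_{i,i+2}<-m_{i+2}$. By Observation 1, the three forms $c^{\pi_i}$ can independently take any values below $(r-1)m_{i+2}>0$ at such points.

Only the cells of $\pi_1,\pi_2,\pi_3,\tau$ can contain these points. To see this, apply Lemma 2(b) to rankings that differ in one ordered pair. A two-class ranking is excluded by the split of its tied pair in the direction $(i,i+1)$. Each of the other three strict rankings is excluded by merging its first two candidates.

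First choose a point with $c^{\pi_i}=c^{\pi_{i+1}}=0$ and $c^{\pi_{i+2}}<0$. By Lemma 3, a separator for $(\pi_i,\pi_{i+1})$ is a nonnegative combination of $c^{\pi_i}$ and $-c^{\pi_{i+1}}$. It vanishes at $e_{i+1,i+2}$ by Lemma 2(a). Hence it is a positive multiple of
$$h_i=\frac{c^{\pi_i}}{\beta_i}-\frac{c^{\pi_{i+1}}}{\alpha_{i+1}}.$$

If (3) fails, the product of the three ratios $\beta_i/\alpha_{i+1}$ is not $1$. We can then choose small positive values of the $c^{\pi_i}$ for which $h_1,h_2,h_3$ are all positive or all negative. At such a point, the forms $h_i$ exclude all three cells $\Gamma_{\pi_i}$, and $c^{\pi_1}>0$ excludes $\Gamma_\tau$. This contradicts Lemma 1. Thus (3) holds. ∎
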